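# A Short Proof of Probability Synchronization in Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic coding turns a predictive model into a lossless compressor, provided that the encoder and decoder use identical probabilities. Adler and Tang's algorithm PMATIC obtains identical probabilities from slightly different predictions by sending one helper bit per coded bit. In this paper, we give a simpler proof of their correctness theorem. It rests on one observation: the helper bit selects a rounding map that is constant on an interval containing both predictions. We also settle an endpoint case in which the published decoding rule is ambiguous, and derive the guarantee for bounded logit mismatch.

## 1 Introduction

### 1.1 Model-Driven Lossless Compression

A good predictor of data can be used to compress it. In model-driven compression, a model assigns probabilities to the next symbol, and an arithmetic coder spends fewer bits on the likelier outcomes [Cleary & Witten (1984); Witten et al. (1987)]. Large language models are particularly effective in this role [Delétang et al. (2024)].

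### 1.2 Prediction Mismatch and Consistent Rounding

Two machines running one model can produce slightly different predictions, and this is enough to derail an arithmetic decoder. Adler & Tang (2026a) introduced Probability Matching Interval Coding (PMATIC) to tolerate such mismatch. Their main theorem (Theorem 1 there) says that the two machines reach the same quantized probabilities when their predictions are close in conditional total variation distance. Adler & Tang (2026b) extend the algorithm to non-uniform bins, and Hu & Tang (2026) give an alternative that avoids arithmetic coding.

Flagging values near a quantization boundary appears earlier in Tian et al. (2023) and Pang et al. (2024). The "center-major" rule of Pang et al. is essentially the scalar step of PMATIC.

The correctness arguments of Pang et al. (2024) and Adler & Tang (2026a,b) share a plan: they identify the decoder's output separately for each value of the flag. For one value, they show that the decoder's prediction stays in the encoder's bin. For the other, they show that the flagged boundary is closer to that prediction than any competing boundary.

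Our proof instead uses the idea of naming, among several offset grids, one whose cell boundaries are far from the input. This idea appears in the robust discretization of Birget et al. (2006); see Dunkelman et al. (2021) for a general study of consistent rounding. We observe that the two rules of PMATIC form such a pair.

### 1.3 Contributions

- *Correctness:* We prove the theorem of Adler & Tang (2026a), for all of its parameters, by one argument that serves both values of the helper bit (Section 4.1). It does not identify the common output or estimate distances to competing boundaries, and the two end bins need no special treatment. The original proof is already short, and removing these steps is the simplification we claim.
- *Endpoints:* When the mismatch is exactly at the tolerance, the published decoding rule can have two answers. We show that no tie-breaking rule works there, and that making one inequality in the encoder non-strict removes the ambiguity. The guarantee for bounded logit mismatch holds without any change.

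## 2 Problem Statement

Let $x(1)\dots x(n)$ be a string of tokens from a finite alphabet $\mathcal A$, with $n$ known to the decoder. From the context $x(1)\dots x(i-1)$, the encoder and decoder compute logit vectors $\mathbf u(i),\mathbf v(i)\in\mathbb R^{\mathcal A}$. Their predictions are $\mathbf p(i)=\operatorname{softmax}(\mathbf u(i))$ and $\mathbf q(i)=\operatorname{softmax}(\mathbf v(i))$, where $\operatorname{softmax}(\mathbf u)_k=e^{u_k}/\sum_{a\in\mathcal A} e^{u_a}$. The goal is to recover the string exactly whenever these predictions are close on every context.

### 2.1 The Bounded Prediction Mismatch Setting

**Definition 1** (Adler & Tang, 2026a). The *conditional total variation distance* between strictly positive distributions $\mathbf p,\mathbf q$ on $\mathcal A$ is
$$
d_{\mathrm{CTV}}(\mathbf p,\mathbf q):=\max_{T\subseteq S\subseteq\mathcal A,\ S\ne\emptyset}\big|\mathbf p(T\mid S)-\mathbf q(T\mid S)\big|.
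$$

The next statement is Proposition 1 of Adler & Tang (2026a), with the inequality made strict. It is used only in Corollary 1. The log-odds step in its proof is from Adler & Tang (2026b).

**Proposition 1.** *Let $\mathbf p=\operatorname{softmax}(\mathbf u)$ and $\mathbf q=\operatorname{softmax}(\mathbf v)$, where $\|\mathbf u-\mathbf v\|_\infty\le\varepsilon$ and $\varepsilon>0$. Then $d_{\mathrm{CTV}}(\mathbf p,\mathbf q)<\varepsilon/2$.*

*Proof.* Put $p=\mathbf p(T\mid S)$ and $q=\mathbf q(T\mid S)$. We may assume $p\ne q$, so $T$ and $S\setminus T$ are nonempty. With $\lambda(t)=\ln\frac t{1-t}$,
$$
\lambda(p)=\ln\sum_{k\in T}e^{u_k}-\ln\sum_{k\in S\setminus T}e^{u_k}.
$$
Replacing $\mathbf u$ by $\mathbf v$ moves each logarithm by at most $\varepsilon$. Since $\lambda'(t)=\frac1{t(1-t)}>4$ except at $t=\frac12$, we get $4|p-q|<|\lambda(p)-\lambda(q)|\le2\varepsilon$. ∎

## 3 The PMATIC Algorithm

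The parameters are a tolerance $\delta>0$ and a radius $r=1/(2m)$, where $m$ is a positive integer and $r>2\delta$. The *bins* are the intervals $[2r(k-1),2rk]$ for $1\le k\le m$. Their centers and their shared boundaries form two *grids*:
$$
G_0:=\{\text{odd multiples of } r \text{ in }(0,1)\},\qquad
G_1:=\{\text{even multiples of } r \text{ in }(0,1)\}.
$$
For real $t$, let $R_b(t)$ be the point of $G_b$ nearest to $t$, whenever that point is unique. On $[0,1]$, the map $R_0$ returns the center of the bin containing its argument.

Each token has a distinct *longform* of $\lceil\log_2|\mathcal A|\rceil$ bits, which are coded one at a time. Consider the step that codes bit $j$ of token $x(i)$. Let $S$ be the set of tokens whose longforms agree with that of $x(i)$ before position $j$, and let $T\subseteq S$ consist of those with a $1$ in position $j$. The two next-bit predictions are
$$
p=p_i(j):=\mathbf p(i)(T\mid S),\qquad q=q_i(j):=\mathbf q(i)(T\mid S).
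$$
We drop $i$ and $j$ when the step is fixed.

### 3.1 The PMATIC Encoder

Call $W:=(p-\delta,p+\delta)$ the *window*. The *helper bit* $b$ is $1$ if $W$ meets $G_1$, and $0$ otherwise. (In Adler and Tang's terminology, $b=0$ says that $p$ lies in the $\delta$-interior of a bin.)

The quantized probability $\hat p=\hat p_i(j)$ is the center $R_0(p)$ if $b=0$, and the point of $W\cap G_1$ if $b=1$. Since $R_1$ fixes that point,
$$
\hat p\ \text{ is a value taken by } R_b \text{ on } W. \tag{1}
$$

The encoder passes the helper bit to an arithmetic coder with probability $\delta/r$ for a $1$. It then passes the token bit with probability $\hat p$ for a $1$.

This is the published encoder. We also consider the *closed-window* variant, which takes $W=[p-\delta,p+\delta]$ and is otherwise identical.

### 3.2 The PMATIC Decoder

The decoder reads $b$ using the probability $\delta/r$, and then reads the token bit using
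$$
\hat q=\hat q_i(j):=R_b(q). \tag{2}
$$

If $b=0$ and $q\in G_1$, then $q$ lies in two bins and the published rule does not determine $\hat q$. We call such a step *ambiguous*.

## 4 Analysis

We first prove that the quantized probabilities agree, and deduce that the message is recovered. We then record the cost in code length.

### 4.1 Correctness

**Theorem 1.** *Suppose that $d_{\mathrm{CTV}}(\mathbf p(i),\mathbf q(i))\le\delta$. With either window, $\hat q_i(j)=\hat p_i(j)$ at every unambiguous step $j$.*

*Proof.* By Definition 1, $|p-q|\le\delta$, so $J:=W\cup\{q\}$ is an interval of length $2\delta<r$. As the step is unambiguous, $b$ records whether $J$ meets $G_1$. Since $J$ is too short to meet both grids, it misses $G_{1-b}$.

The nearest point of $G_b$ can change, or be tied, only midway between consecutive points of $G_b$, and these midpoints lie in $G_{1-b}$. Hence $R_b$ is defined and constant on $J$, and (1) and (2) give $\hat q=\hat p$. ∎

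**Remark 1** (Ambiguous steps). An ambiguous step has $q\notin W$. Under the hypothesis of Theorem 1, it therefore requires both the open window and $|p-q|=\delta$. So *the conclusion holds for all $j$ if the window is closed, or if $d_{\mathrm{CTV}}(\mathbf p(i),\mathbf q(i))<\delta$.*

At an ambiguous step, $\hat p$ is still one of the decoder's two candidates. Indeed, $W$ misses $G_1$, so $W\cap[0,1]$ lies in the closed bin centered at $\hat p$, and that bin contains the endpoint $q$. Adler & Tang (2026a) do not single out this case, and their argument gives the same conclusion in it.

No tie-breaking rule can give more. Take two tokens, $r=\frac14$, $\delta<\frac18$, $q=\frac12$ and $p=\frac12\pm\delta$. Both signs give $d_{\mathrm{CTV}}=\delta$ and, with the open window, $b=0$. The decoder thus has the same pair $(b,q)$ in both cases, while $\hat p$ is $\frac34$ in one and $\frac14$ in the other.

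To pass to whole messages, we use the basic property of arithmetic coding [Witten et al. (1987)]: the decoder recovers a bit if it uses the encoder's probabilities, each in $(0,1)$, for that bit and all earlier ones.

**Corollary 1.** *PMATIC, with either window, recovers every message if $\|\mathbf u-\mathbf v\|_\infty\le2\delta$ on every context, or more generally if $d_{\mathrm{CTV}}(\mathbf p,\mathbf q)<\delta$ on every context. With the closed window, $d_{\mathrm{CTV}}(\mathbf p,\mathbf q)\le\delta$ suffices.*

*Proof.* By Proposition 1, the first hypothesis implies the second. By Remark 1, no step is ambiguous. Now induct on the steps. Having recovered the earlier bits, the decoder knows the context and the set $S$, so it can compute $q$. It recovers $b$, whose coding probability is fixed. It then recovers the token bit, because $\hat q=\hat p$ by Theorem 1. ∎

### 4.2 Compression Loss

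For completeness, we repeat the loss estimate of Adler & Tang (2026a), which holds for both windows. It assumes that $p$ is the true next-bit probability and is uniformly distributed within each bin. Logarithms are base $2$.

1. *Helper bit:* At most a fraction $\delta/r<\frac12$ of each bin gives $b=1$. The expected cost of the helper bit is therefore at most the binary entropy $h(\delta/r)$.
2. *Token bit:* We have $|p-\hat p|\le r$ and $r\le\hat p\le1-r$. By $\ln z\le z-1$, the expected excess cost is
$$
p\log\frac p{\hat p}+(1-p)\log\frac{1-p}{1-\hat p}\ \le\ \frac{(p-\hat p)^2}{\hat p(1-\hat p)}\log e\ \le\ 2r\log e .
$$

As $\delta\to0$, choosing $r$ of order $\sqrt{\delta\log(1/\delta)}$ makes the total $O\big(\sqrt{\delta\log(1/\delta)}\big)$ per token bit.

## 5 Future Work

The proof shows that the quantized probabilities agree whenever the segment from $p$ to $q$ avoids $G_{1-b}$, even if that segment is longer than $\delta$. This criterion may help to bound failure probabilities under random mismatch, a setting that Adler & Tang (2026a) propose for further study.

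## References

A. Adler and J. Tang. Synchronizing probabilities in model-driven lossless compression. *ICLR*, 2026a. arXiv:2601.10678.

A. Adler and J. Tang. Efficient mismatch-tolerant coding for model-driven compression. *ICML*, 2026b. arXiv:2612.14170.

J.-C. Birget, D. Hong, and N. Memon. Graphical passwords based on robust discretization. *IEEE Transactions on Information Forensics and Security*, 1(3):395–399, 2006.

J. Cleary and I. Witten. Data compression using adaptive coding and partial string matching. *IEEE Transactions on Communications*, 32(4):396–402, 1984.

G. Delétang et al. Language modeling is compression. *ICLR*, 2024. arXiv:2309.10668.

O. Dunkelman, Z. Geyzel, C. Keller, N. Keller, E. Ronen, A. Shamir, and R. J. Tessler. Error resilient space partitioning. *ICALP*, 2021. arXiv:2008.03675.

C. Hu and J. Tang. A model-driven lossless compression algorithm resistant to mismatch, 2026. arXiv:2601.17684.

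J. Pang, M. A. Lodhi, J. Ahn, Y. Huang, and D. Tian. Towards reproducible learning-based compression, 2024. arXiv:2410.09872.

K. Tian et al. Towards real-time neural video codec for cross-platform application using calibration information, 2023. arXiv:2309.11276.

I. H. Witten, R. M. Neal, and J. G. Cleary. Arithmetic coding for data compression. *Communications of the ACM*, 30(6):520–540, 1987.
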